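# Conjugation Leaves Logarithmically Many Free Parameters per Non-Gaussian Observable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in a latent variable model is especially simple when the prior and posterior belong to one exponential family. Such models, known as conjugated harmoniums, are characterized by an equation on their parameters. For $n$ Gaussian observables and a latent Boltzmann machine with $m$ neurons, this equation leaves all $nm$ first-order weights free. Here we determine how much of that freedom survives for other observables. For Poisson, binomial, negative binomial, gamma and hyperbolic secant observables, we show that the conjugated likelihoods form a set of dimension $n\min(m,\log_2 n)+O(n)$. We then prove an $O(n\log n)$ bound for all one-parameter families whose log-partition function is not entire, and show that a richer latent family helps only logarithmically. As a by-product, we determine to within $O(n)$ the largest dimension of a set of equivalent parameters for a restricted Boltzmann machine with $n$ hidden units, and for a mixture of $n$ positive binary product distributions.

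## 1. Introduction

Latent variable models (LVMs) with distributed latent states are attractive because $m$ binary neurons index $2^m$ explanations of the data, while their effect on $n$ observables is described by only $nm$ weights. Usually this comes at a cost. A simple prior leads to a complicated posterior, and a simple posterior, as in an exponential family harmonium [18], requires a complicated prior [8].

Sokoloski [17] studied the harmoniums whose prior and posterior lie in the same exponential family, called them conjugated, and characterized them by an equation on the parameters of the likelihood. The equation is closely related to the theory of cuts [3]. It is solved by all mixture models, and by Gaussian observables coupled linearly to a Boltzmann machine. For Poisson observables it becomes a constraint on a sum of tuning curves, which in [17] is met approximately. Counts and binary features are among the most common kinds of data, so we ask how close they can come to the Gaussian case. How many parameters of the likelihood can be learned without leaving the set of exact solutions?

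Counting equations does not answer this question. There is one equation for each latent state, but the Gaussian case shows that all $2^m$ of them can be redundant. The known dimension and identifiability theorems for restricted Boltzmann machines [6, 11] and mixtures of products [1, 5] concern generic parameters, whereas conjugation selects special ones. Special parameters have been studied through learning coefficients [2], and through the splitting theorem for product tensors [9]. The latter shows that $n$ minimally dependent product tensors differ in at most $n-2$ factors, which still leaves room for order $n^2$ parameters. We know of no earlier near-linear bound that is uniform in $m$.

In this paper we show that the answer is $n\log_2 n+O(n)$ for every $m\ge\log_2 n$, for all five non-Gaussian families with quadratic variance [13]. We first construct conjugated models with this many parameters, using only about $\log_2 n$ latent neurons. We then prove that no number of further neurons improves on the construction by more than $O(n)$. Finally we extend the bound, up to a constant factor, to a much larger class of observables and to arbitrary latent families.

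## 2. Background

In this section we define the models and the quantity that we bound. We index observables by $i\le n$ and latent neurons by $j\le m$, and we write $\mathcal Z=\{0,1\}^m$ for the latent space.

### 2.1 One-Parameter Families

A one-parameter exponential family has log-partition function $\psi(\theta)=\log\int e^{\theta x}d\mu(x)$, where $\mu$ is a measure on $\mathbb R$ that is not a point mass. Its parameter space $\Theta$ is the interior of the interval on which $\psi$ is finite. Up to affine transformations, the families whose variance is at most quadratic in the mean are the following [13], where $N>0$ is fixed.

| Family | $\psi(\theta)$ | $\Theta$ |
|---|---|---|
| normal | $\theta^2/2$ | $\mathbb R$ |
| Poisson | $e^\theta$ | $\mathbb R$ |
| binomial (Bernoulli if $N=1$) | $N\log(1+e^\theta)$ | $\mathbb R$ |
| negative binomial | $-N\log(1-e^\theta)$ | $(-\infty,0)$ |
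| gamma | $-N\log(-\theta)$ | $(-\infty,0)$ |
| hyperbolic secant | $-N\log\cos\theta$ | $(-\pi/2,\pi/2)$ |

We call the last four the *logarithmic* families. More generally, a family is *non-entire* if $\psi$ does not extend to an entire function. Equivalently, either $\Theta\neq\mathbb R$ or the Laplace transform of $\mu$ has a complex zero (Lemma A.1). This includes every family with a bounded statistic, since by Hadamard's theorem a zero-free entire function of exponential type has the form $e^{a+b\theta}$.

### 2.2 Conjugated Harmoniums

Let $\mathcal M_Z$ be an exponential family on $\mathcal Z$ whose sufficient statistic $s_Z(z)$ includes $z$, and let the $i$th observable have log-partition function $\psi_i$. We consider the harmonium densities

$$q(x,z)\propto \exp\big(x\cdot(b+Wz)+s_Z(z)\cdot\theta_Z\big).$$

If the latent neurons are independent under $\mathcal M_Z$, these make up the whole harmonium. If $\mathcal M_Z$ is a Boltzmann machine, they have the first-order interactions of the Gaussian-Boltzmann model in [17, Sec. 4.2].

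Write $w_i$ for the $i$th row of $W$, and set

$$\ell_i(z)=b_i+w_i\cdot z,\qquad F_{b,W}(z)=\sum_{i=1}^n\psi_i(\ell_i(z)).$$

We always require that $\ell_i(z)\in\Theta_i$ for all $i$ and $z$. The posterior lies in $\mathcal M_Z$, and the prior is proportional to $\exp(s_Z(z)\cdot\theta_Z+F_{b,W}(z))$. This gives the Conjugation Lemma of [17]: the prior lies in $\mathcal M_Z$ if and only if $F_{b,W}$ lies in the span $\mathcal S$ of the constants and the components of $s_Z$.

**Definition 2.1 (Conjugation Set).** For a linear or affine space $\mathcal S$ of functions on $\mathcal Z$, let

$$\mathcal C(\mathcal S)=\{(b,W): F_{b,W}\in\mathcal S\}.$$

Its dimension is the largest dimension of a real-analytic submanifold that it contains.

Since $\mathcal C(\mathcal S)$ is defined by analytic equations, it is a countable union of such submanifolds. Its dimension therefore bounds the number of free parameters in any smooth family of conjugated likelihoods, however curved.

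### 2.3 Functions of Binary Neurons

Let $\mathcal P_r$ be the space of multilinear polynomials on $\mathcal Z$ of degree at most $r$, with $\mathcal P_{-1}=\{0\}$. Independent neurons correspond to $\mathcal S=\mathcal P_1$, and a Boltzmann machine on any graph has $\mathcal P_1\subseteq\mathcal S\subseteq\mathcal P_2$.

**Definition 2.2 (Type).** For integers $r\ge-1$ and $d\ge1$, a linear space $\mathcal S$ has type $(r,d)$ if $\dim\mathcal S/(\mathcal S\cap\mathcal P_r)\le d$.

Thus every Boltzmann machine has type $(2,1)$, and any latent family with $d_Z$ statistics has type $(-1,d_Z+1)$.

We use two standard facts.

- **(F1)** An affine subspace of $\mathbb R^m$ of codimension $c$ contains at most a fraction $2^{-c}$ of $\mathcal Z$ [14]. Indeed, it is a graph over some $m-c$ coordinates.
- **(F2)** A nonzero element of $\mathcal P_r$ is nonzero on at least a fraction $2^{-r}$ of $\mathcal Z$. Indeed, a monomial of maximal degree survives every assignment of the other variables.

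## 3. The Dimension of Conjugation

For normal observables $F_{b,W}$ is always quadratic, and so $\dim\mathcal C(\mathcal P_2)=n(m+1)$. Our main result is that for the other families in the table, the growth in $m$ stops at $\log_2 n$.

**Theorem 3.1 (The Dimension Theorem).** *Suppose that the observables all belong to the Poisson family or all to one logarithmic family, and that $\mathcal P_1\subseteq\mathcal S\subseteq\mathcal P_2$. Then for all $n,m\ge1$,*

$$\big|\dim\mathcal C(\mathcal S)-n\min(m,\log_2 n)\big|\le 6n.$$

*Proof.* For the lower bound, apply Theorem 3.2 below with $k=\min(m,\lfloor\log_2 n\rfloor)$. The upper bound is $n(m+1)$ when $m\le\log_2 n$, and otherwise follows from Theorems 3.3 and 3.4 with $r=2$ and $d=1$. ∎

We next state these theorems and outline why they hold. Their proofs are in the Appendix.

### 3.1 Constructing Conjugated Likelihoods

A single observable connected to a set of neurons can cancel the interaction among those neurons. This device is familiar from representations of hierarchical models by restricted Boltzmann machines [12, 19]. We arrange for the cancellation to be nondegenerate, so that each interaction costs only one parameter.

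**Theorem 3.2.** *Suppose that no $\psi_i$ is a polynomial, that $0\le k\le m$, and that $2^k-k-1\le n$. Then $\mathcal C(\mathcal P_1)$ contains an analytic manifold of dimension*

$$n(k+1)-(2^k-k-1)\ge nk.$$

### 3.2 Poisson Observables

For Poisson observables, $F_{b,W}$ is a positive combination of $n$ product tensors, and we count parameters by deleting one neuron at a time. If the weights of the deleted neuron could move, then either the observables split into smaller conjugated groups, or the space $\mathcal S$ shrinks substantially. Neither can happen often. The splitting is a positive analogue of the ear decompositions used in [9].

**Theorem 3.3.** *If all observables are Poisson and $\mathcal S$ has type $(r,d)$, then*

$$\dim\mathcal C(\mathcal S)\le\log_2\big(d(d+1)\cdots(d+n-1)\big)+(r+4)n.$$

### 3.3 Logarithmic Observables

For the logarithmic families, a free weight can be continued into a complex singularity of $\psi$. An observable with $k$ other free weights meets this singularity on at most a fraction $2^{-k}$ of the latent states. A low-degree polynomial cannot be singular on so few states unless about $2^k$ observables take part.

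**Theorem 3.4.** *If all observables belong to one logarithmic family, then for every function $F_0$ on $\mathcal Z$ and every $r\ge0$,*

$$\dim\mathcal C(F_0+\mathcal P_r)\le n(\log_2 n+r+2).$$

### 3.4 General Observables

The last two arguments depend on the algebraic form of $\psi$, but the phenomenon is more general. For an arbitrary non-entire family we detect singularities through radii of convergence, and combine this with a rank bound from web geometry [15]. Complex singularities have previously been used to identify neural networks from their outputs on a continuum of inputs [7]. Here the inputs are finite, and the continuum is supplied by the conjugation set.

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. If each observable belongs to the Poisson family or to a non-entire family, which may depend on $i$, and $\mathcal S$ has type $(r,d)$ with $r\ge0$, then*

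$$\dim\mathcal C(\mathcal S)\le C\,n\big(r+\log_2(n+d)\big).$$

One might hope to restore conjugation with auxiliary Gaussian observables, but these have little effect.

**Corollary 3.6.** *Suppose that any number of normal observables are added to the $n$ observables of Theorem 3.1 or 3.5. Over all conjugated models, the parameters of the original observables still obey the upper bound of that theorem, with $r$ replaced by $\max(r,2)$ in Theorem 3.5.*

*Proof.* The normal observables contribute an element of $\mathcal P_2$, so the remaining parameters lie in $\mathcal C(\mathcal S+\mathcal P_2)$. ∎

## 4. Example Models

In this section we apply our bounds to three familiar kinds of LVM.

### 4.1 Probabilistic Population Codes

A population of $n$ Poisson neurons [10] is conjugated when the sum of its tuning curves is affine in $s_Z$ [17, Sec. 4.3]. Suppose that the stimulus consists of binary features, that the tuning curves are log-linear in these features, and that we want a family of exactly conjugated codes with $t$ free parameters per Poisson neuron. Theorem 3.3 with type $(-1,d_Z+1)$ gives

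$$n+d_Z\ge 2^{t-3}.$$

Either the population or the latent family must therefore be exponentially large in $t$. Each option also suffices when there are at least $t$ features. The first is Theorem 3.2, and the second is the mixture model in which $\mathcal S$ contains all functions of $t$ features.

The same inequality holds for stimuli in $\mathbb N^m$ or $\mathbb R^m$, since we may restrict the conjugation equation to $\{0,1\}^m$.

### 4.2 Variational Autoencoders

An exponential family variational autoencoder whose encoder equals its true posterior is a harmonium [16, Thm. 1]. If the prior, encoder and decoder are all products of nondegenerate Bernoulli distributions, then the decoder lies in $\mathcal C(\mathcal P_1)$. By Theorem 3.4, such decoders have at most $n(\log_2 n+3)$ free parameters. For binary images with $784$ pixels this is fewer than $13$ per pixel, whatever the number of latent bits.

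By comparison, for unit-variance normal observables we have $F_{b,W}\in\mathcal P_1$ whenever the columns of $W$ are orthogonal. This leaves $n(m+1)-\binom m2$ parameters when $m\le n$.

### 4.3 Restricted Boltzmann Machines and Mixtures of Products

If we instead regard $z$ as observed, our bounds describe how badly identifiability can fail.

**Corollary 4.1.** *Let $p$ be any distribution on $\{0,1\}^m$.*

1. *The parameters of the restricted Boltzmann machines with $n$ hidden units that represent $p$ form a set of dimension at most $n\log_2 n+3n$.*
2. *The representations of $p$ as a mixture of $n$ strictly positive product distributions with positive weights form a set of dimension at most $\log_2 n!+3n$.*

*For $m\ge\log_2 n$, each bound is attained to within $O(n)$ by some $p$.*

*Proof.* In the first case $F_{b,W}\in\log p+\mathcal P_1$ for the Bernoulli family, and $(b,W)$ determines the visible biases. Apply Theorem 3.4, and for sharpness apply Theorem 3.2 with $p$ uniform.

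In the second case $p=F_{b,W}$ for the Poisson family. Apply Theorem 3.3 to $\mathbb Rp$, which has type $(-1,1)$. For sharpness, take $k=\lfloor\log_2 n\rfloor$. The map $F$ sends the manifold constructed for Theorem 3.2 into the affine functions of $k$ variables, so it has a fibre of dimension at least $nk-k-1$. A common shift of the biases normalizes the corresponding function. ∎

## 5. Discussion

The Gaussian-Boltzmann model combines conjugation, a distributed latent state and freely learnable weights. We have shown that for the standard count, binary and positive observables, this combination is available only on a logarithmic scale. To leading order, the largest conjugated families are obtained from $\log_2 n$ neurons, whose latent states are few enough to enumerate. This gives a reason to pursue approximate conjugation, as [17] does for population codes.

Our bounds concern exact conjugation and the continuous parameters of the likelihood. They do not restrict the parameters of the prior, and they do not rule out individual highly structured solutions with many nonzero weights.

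Three cases remain open. We have not treated entire log-partition functions other than the normal and the Poisson, observables in which several natural parameters depend on $z$, or interactions between observables and products of latent neurons. We expect the $O(n\log n)$ bound to hold for every non-normal one-parameter family, but we have not proved this.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.2

Set all columns of $W$ after the $k$th to zero, so that we may assume $m=k$. To each $T\subseteq\{1,\dots,k\}$ with $|T|\ge2$ assign a separate observable, with weights supported on $T$. Fix its bias $b_T$ so that $\psi_T^{(|T|)}(b_T)\ne0$. Give all other observables zero weights, so that they contribute constants to $F$.

Let $G_t$ map the weights of the observables with $|T|\le t$ to the sum of their terms in $F$, viewed in $\mathcal P_t/\mathcal P_1$. We claim that there is a neighbourhood $U_t$ of $0$, each point of which is the image of a point where $G_t$ is a submersion. This is trivial for $t=1$.

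Let $t\ge2$. For each $T$ of size $t$, put weight $x_T$ on its last element and weight $\varepsilon>0$ on the others. Its term in $F$ involves only the variables in $T$, and the coefficient of $\prod_{j\in T}z_j$ is

$$\Delta_\varepsilon^{t-1}\psi_T(b_T+x_T)-\Delta_\varepsilon^{t-1}\psi_T(b_T),$$

where $\Delta_\varepsilon$ is the forward difference. At $x_T=0$ this coefficient vanishes. Its derivative in $x_T$ there is $\varepsilon^{t-1}(\psi_T^{(t)}(b_T)+o(1))$, which is nonzero for small $\varepsilon$.

When all $x_T=0$, the sum $g$ of these terms lies in $\mathcal P_{t-1}$ and tends to a constant as $\varepsilon\to0$. Hence $-g\in U_{t-1}$ for small $\varepsilon$. Choose the weights for the smaller sets at a point where $G_{t-1}$ is a submersion with value $-g$. At the resulting point $G_t=0$, and the derivative of $G_t$ is block triangular and onto. Being a submersion is an open condition and submersions are open maps, so the claim follows.

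The map $(b,W)\mapsto F_{b,W}\bmod\mathcal P_1$ is therefore a submersion at one of its zeros. Its target has dimension $2^k-k-1$, and the implicit function theorem completes the proof. ∎

### A.2 Proof of Theorem 3.3

Put $a_{ij}=e^{w_{ij}}$ and $f_i(z)=\prod_j a_{ij}^{z_j}$, and define

$$K(a)=\Big\{c\in\mathbb R^n:\sum_i c_if_i\in\mathcal S\Big\}.$$

Let $\mathcal A(\mathcal S,n,\kappa)$ be the set of positive matrices $a$ for which $K(a)$ has dimension $\kappa$ and contains a strictly positive vector.

All sets below are semialgebraic. We use that semialgebraic maps do not increase dimension, and that the dimension of the domain is at most that of the image plus that of the largest fibre [4].

Let $L(n,r,d)=(r+1)n+\sum_{i=0}^{n-1}\log_2(d+i)$. We show that for every $\mathcal S$ of type $(r,d)$ and $1\le\kappa\le n$,

$$\dim\mathcal A(\mathcal S,n,\kappa)\le L(n,r,d)+3(n-\kappa).\tag{A.1}$$

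The vector $(e^{b_i})_i$ ranges over the positive part of $K(a)$, which adds $\kappa$ dimensions, so the theorem follows from (A.1). We induct on $n+m$. The case $m=0$ is trivial.

**Case $\kappa\ge2$.** Choose a nonzero, nonnegative vector in $K(a)$ with minimal support $G$, and let $g=|G|$. The vectors in $K(a)$ supported on $G$ form a line, since otherwise we could move along a second such vector until a coordinate vanished. Hence $g<n$, and the rows in $G$ form an element of $\mathcal A(\mathcal S,g,1)$.

Fix $G$ and these rows, and let $\mathcal S'=\mathcal S+\operatorname{span}\{f_i:i\in G\}$. This space has type $(r,d+g)$. The space $K$ defined by $\mathcal S'$ and the remaining rows is the projection of $K(a)$ onto the coordinates outside $G$. It has dimension $\kappa-1$ and contains a positive vector. The remaining rows therefore lie in $\mathcal A(\mathcal S',n-g,\kappa-1)$. For each of the finitely many $G$, the total dimension is at most

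$$L(g,r,d)+3(g-1)+L(n-g,r,d+g)+3(n-g-\kappa+1),$$

which equals the right side of (A.1).

**Case $\kappa=1$.** Write $a=(a',\alpha)$, where $\alpha$ is the last column, and abbreviate $L=L(n,r,d)$. For $y\in\{0,1\}$, let $\mathcal S_y$ be the restriction of $\mathcal S$ to the face $z_m=y$, which has type $(r,d)$. Let $K_y$ be the space defined by $a'$ and $\mathcal S_y$, and let $\kappa_y=\dim K_y$.

If $c\in K(a)$ is positive, then $c\in K_0$ and $(c_i\alpha_i)_i\in K_1$. Hence $a'\in\mathcal A(\mathcal S_y,n,\kappa_y)$ for both $y$. Moreover, $\alpha$ is the entrywise quotient of a positive vector in $K_1$ by one in $K_0$. Scaling both vectors leaves the quotient unchanged, so for given $a'$ the possible $\alpha$ have dimension at most $\kappa_0+\kappa_1-1$. We divide the matrices $a'$ into three groups.

*(a)* Suppose $\kappa^*=\max(\kappa_0,\kappa_1)\ge2$. By induction, the corresponding $a$ have dimension at most

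$$L+3(n-\kappa^*)+2\kappa^*-1\le L+3(n-1).$$

*(b)* Suppose $\kappa_0=\kappa_1=1$ and only one $\alpha$ is possible. Then the dimension is at most $L+3(n-1)$ by induction.

*(c)* Suppose $\kappa_0=\kappa_1=1$ and at least two $\alpha$ are possible. Let $c^y$ be a positive generator of $K_y$, and let

$$g_y=\sum_i c^y_i\prod_{j<m}a_{ij}^{z_j}.$$

These functions are strictly positive. Each possible $\alpha$ has the form $s\,c^1/c^0$, and so $(1-z_m)g_0+s\,z_mg_1\in\mathcal S$ for two values of $s$. It follows that $g_y\in\mathcal S^y$, where

$$\mathcal S^0=\{g:(1-z_m)g\in\mathcal S\},\qquad\mathcal S^1=\{g:z_mg\in\mathcal S\}$$

are spaces of functions of $z_1,\dots,z_{m-1}$. Since $\mathcal S^y\subseteq\mathcal S_y$, we have $a'\in\mathcal A(\mathcal S^y,n,1)$ for both $y$.

If $r\ge0$, then $\mathcal S^1$ has type $(r-1,d)$, because $z_mg\in\mathcal P_r$ exactly when $g\in\mathcal P_{r-1}$. If $r=-1$, then both $\mathcal S^y$ are nonzero and $\dim\mathcal S^0+\dim\mathcal S^1\le d$, so one of them has type $(-1,d')$ with $1\le d'\le d/2$. Either way $L$ decreases by at least one. By induction these $a'$ have dimension at most $L-1+3(n-1)$, and $\alpha$ adds at most one dimension. ∎

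### A.3 Proof of Theorem 3.4

Each logarithmic family satisfies an identity

$$e^{\psi(\theta+w)/\alpha}=A(\theta)\,\phi(w)^{1-p}\big(\phi(w)-\gamma(\theta)\big)^p,\tag{A.2}$$

with the following data, where $\mathrm i=\sqrt{-1}$ and the factor $\phi^{1-p}$ is absent if $p=1$.

| Family | $\alpha$ | $p$ | $\phi(w)$ | $\gamma(\theta)$ | $A(\theta)$ |
|---|---|---|---|---|---|
| binomial | $N$ | $1$ | $e^w$ | $-e^{-\theta}$ | $e^\theta$ |
| negative binomial | $-N$ | $1$ | $e^w$ | $e^{-\theta}$ | $-e^\theta$ |
| gamma | $-N$ | $1$ | $w$ | $-\theta$ | $-1$ |
| hyperbolic secant | $-N/2$ | $2$ | $e^{2\mathrm iw}$ | $-e^{-2\mathrm i\theta}$ | $e^{2\mathrm i\theta}/4$ |

In each case $\gamma$ is injective on $\Theta$.

Let $K_0$ be the countable field generated by the numbers $e^{F_0(z)/\alpha}$. On a $D$-dimensional manifold in $\mathcal C(F_0+\mathcal P_r)$, some $D$ coordinates range over an open set. Choosing them successively, and avoiding a countable set each time, we find a point $(b,W)$ at which their images under $\phi$ are algebraically independent over $K_0$. It thus suffices to bound the transcendence degree over $K_0$ of all the $\phi(b_i)$ and $\phi(w_{ij})$ at one point.

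We mark some entries of $W$ as *pivots*. At each stage, let $K\subseteq\mathbb C$ be the algebraic closure of the field generated by $K_0$, the $\phi(b_i)$, and the images of the pivots so far. Process the columns in order. While column $l$ has an entry with $\phi(w_{il})\notin K$, mark one such entry, choosing a row with the fewest pivots among these candidates.

At the end, the transcendence degree is at most $n$ plus the number of pivots. The theorem follows if every chosen row has at most $\log_2 n+r$ pivots just before it is chosen.

Suppose that row $o$, with $k$ pivots, is chosen in column $l$. Put $a_i=\phi(w_{il})$ and $I=\{i:a_i\notin K\}$. Every row in $I$ has at least $k$ pivots, all in earlier columns. For $u\in\{0,1\}^{l-1}$ put

$$\theta_i(u)=b_i+\sum_{j<l}w_{ij}u_j.$$

Then $A(\theta_i(u))$ and $\gamma(\theta_i(u))$ lie in $K$.

There is a rational-valued valuation $v$ of $K(a_1,\dots,a_n)$ that is trivial on $K$ and has $v(a_o-\gamma(b_o))>0$. To obtain it, complete $x=a_o-\gamma(b_o)$ to a transcendence basis, take the $x$-adic valuation of the field generated by this basis, and extend it to the finite extension. Define

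$$h(u)=\sum_{i\in I}\Big[v\big(a_i-\gamma(\theta_i(u))\big)-\min(0,v(a_i))\Big].$$

We first show that $h\in\mathcal P_r$. A function lies in $\mathcal P_r$ exactly when its alternating sum over every $(r+1)$-dimensional face is zero. The corresponding alternating products of $e^{(F-F_0)/\alpha}$ therefore equal one. Restrict to the states $z=(u,1,0,\dots,0)$ and apply $v$. By (A.2), the valuation of $e^{(F-F_0)/\alpha}$ at such a state is $p\,h(u)$ plus a constant. Hence $h\in\mathcal P_r$.

We next bound the support of $h$. For $c\in K$ we have $v(a_i-c)\ge\min(0,v(a_i))$. Strict inequality means that $v(a_i-c)>0$, and this holds for at most one $c$. Thus each summand of $h$ is nonnegative and supported on a single level set of $\theta_i$. In particular, $h(0)>0$.

The pivots in a row have distinct subset sums, because their images under $\phi$ are algebraically independent. For $i\in I$, each level set of $\theta_i$ therefore occupies at most a fraction $2^{-k}$ of the cube. By (F2), $2^{-r}\le n2^{-k}$, as required. ∎

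### A.4 Two Lemmas

Let $R(\theta)\in(0,\infty]$ denote the radius of convergence of the Taylor series of $\psi$ at $\theta\in\Theta$.

**Lemma A.1.** *Let $\Sigma$ consist of the finite endpoints of $\Theta$ and the zeros of the Laplace transform in the strip $\Theta+\mathrm i\mathbb R$. Then $R(\theta)=\operatorname{dist}(\theta,\Sigma)$. For a non-entire family, $R$ is finite and continuous and has countable level sets. Moreover, for any families and any real $\lambda_i\neq0$, the radius of convergence of $\sum_i\psi_i(\theta_i+\lambda_is)$ at $s=0$ is $\min_i R_i(\theta_i)/|\lambda_i|$.*

*Proof.* Let $M(s)=\mathbb Ee^{sY}$ be finite near $0$. We claim that the series of $\log M$ converges for $|s|<\rho$ if and only if $M$ is finite on $(-\rho,\rho)$ and has no zero in the disc $|s|<\rho$.

The latter conditions give a holomorphic logarithm on the disc. Conversely, if the series converges, then so does the Taylor series of $M$. Hence $\mathbb E\cosh(sY)=\sum_j s^{2j}\mathbb EY^{2j}/(2j)!$ is finite for real $|s|<\rho$. Then $M$ is holomorphic on the disc and equals the exponential of the series, which proves the claim.

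Taking $Y$ to have natural parameter $\theta$ gives the formula for $R$. The set $\Sigma$ is countable. If it is nonempty the distance is attained, because zeros do not accumulate inside the strip. Each point of $\Sigma$ is at a given distance from at most two real points, so the level sets are countable.

Finally take $Y=\sum_i\lambda_iY_i$ with independent summands. Then $M$ is a product. It is finite exactly when every factor is finite, and it vanishes exactly when some factor does. ∎

The second lemma is a crude form of the classical bound on the rank of a web [15].

**Lemma A.2.** *Let $\eta_1,\dots,\eta_p$ be analytic functions that vanish at a point of a manifold, and whose differentials there are nonzero and pairwise linearly independent. The tuples of analytic germs $(g_1,\dots,g_p)$ at $0$ with $\sum_a g_a(\eta_a)=0$ form a space of dimension at most $p^2$.*

*Proof.* It suffices to show that such a tuple is zero if its $p^2$ Taylor coefficients of degree less than $p$ are zero. Otherwise let $q\ge p$ be the lowest degree that occurs. The terms of degree $q$ give a nontrivial relation $\sum_a c_a(d\eta_a)^q=0$. After restriction to a generic plane, a Vandermonde determinant shows that these powers are linearly independent, which is a contradiction. ∎

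### A.5 Proof of Theorem 3.5

Let $V_0\subseteq\mathcal C(\mathcal S)$ be an analytic manifold, and let $k$ be the least multiple of $4$ with

$$2^{k/4}>2^{3r+1}n(n^2+d+1).\tag{A.3}$$

Then $k=O(r+\log_2(n+d))$, so it suffices to prove that

$$\dim V_0\le n\big(16k+\log_2(n+d)+r+5\big).\tag{A.4}$$

**Step 1: A generic point.** Let $\Lambda$ be the finite set of functions $b_i$, $w_i\cdot z$ and $\ell_i(z)$ on $V_0$, for all $i$ and all $z\in\mathcal Z$. The *rank* of a subset of $\Lambda$ is the dimension of the span of its differentials. Choose $t_0\in V_0$ with two properties.

- **(G1)** Every subset of $\Lambda$ has constant rank near $t_0$.
- **(G2)** If observable $i$ is non-entire, and $d\ell_i(z)$ and $d\ell_i(z')$ are independent at $t_0$, then $R_i(\ell_i(z))\ne R_i(\ell_i(z'))$ at $t_0$.

Each of these finitely many conditions fails only on a nowhere dense set. For (G2), use $\ell_i(z)$ and $\ell_i(z')$ as two local coordinates and apply Lemma A.1.

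From now on we work near $t_0$. To *freeze* a subset of $\Lambda$ is to pass to its level set through $t_0$. By the constant rank theorem this is an analytic submanifold whose codimension is the rank of the subset. Ranks on the submanifold are differences of ranks on $V_0$, so (G1) persists.

Freeze the biases. Then, as long as some non-entire row has rank strictly between $0$ and $8k$, freeze that row. This costs at most $n+8kn$ dimensions. On the resulting manifold $V$, each non-entire row is either constant or has rank at least $8k$. Call the latter rows *active*.

We claim that the active rows have joint rank at most $8kn$ on $V$. Granting this, freeze them too. Only Poisson weights still vary, and they satisfy the conjugation equation for the span of $\mathcal S$ and the fixed sum of the non-entire terms. That space has type $(r,d+1)$, so Theorem 3.3 gives (A.4).

It remains to prove the claim. Suppose that the joint rank exceeds $8kn$.

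**Step 2: Grouping the neurons.** Assign each neuron independently and uniformly to one of $2k$ blocks, and let $1_a\in\mathcal Z$ be the indicator of block $a$. We show that, with positive probability, both of the families

$$\{w_i\cdot1_a\}_{a\le k}\qquad\text{and}\qquad\{w_i\cdot1_a\}_{a>k}$$

have rank at least $k/2$ on $V$ for every active $i$.

Fix an active $i$, and consider the first family. Choose $8k$ neurons $j$ with independent $dw_{ij}$, and tangent vectors $\xi_j$ dual to these differentials. Condition on the blocks of all other neurons. The $8k$ random vectors

$$\big(d(w_i\cdot1_a)(\xi_j)\big)_{a\le k}\in\mathbb R^k$$

are then stochastically independent. Each takes $k$ affinely independent values with probability $1/(2k)$ apiece, and a subspace of dimension less than $k/2$ contains at most $k/2$ of these values. Each vector therefore enlarges the span of its predecessors with probability at least $1/4$, until the dimension reaches $k/2$.

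By the Chernoff bound, the failure probability is at most

$$\Pr[\operatorname{Bin}(8k,1/4)\le k]\le e^{-k/4}.$$

Since $2ne^{-k/4}<1$ by (A.3), a suitable assignment exists. Fix one.

The weights of the active rows have joint rank greater than $4kn$ on the neurons of one of the two halves. By symmetry, suppose this half is the union $J$ of the blocks $a>k$. Freeze the $kn$ functions $w_i\cdot1_a$ with $i\le n$ and $a\le k$, and call the result $V'$. On $V'$, some active row $o$ has weights $(w_{oj})_{j\in J}$ of rank at least $3k$.

**Step 3: Choosing a state on $J$.** For $y\in\mathbb R^J$, write $\omega_i(y)=d(w_i\cdot y)$ on $V'$. We find $y\in\{0,1\}^J$ such that $\omega_o(y)\ne0$ and, for every $i$,

$$\omega_i(y)=\lambda\,\omega_o(y)\text{ near }t_0\quad\Longrightarrow\quad\lambda\text{ is constant}.\tag{A.5}$$

Choose $H\subseteq J$ of size $k$ with the $dw_{oj}$, $j\in H$, independent. Fix $i$, and let $U$ be the span of the $dw_{oj}$ and $dw_{ij}$ for $j\in H$. Since $\dim U\le2k$, the condition $\omega_o(y)\in U$ at $t_0$ has codimension at least $k$. Discard these $y$, which by (F1) are at most a fraction $2^{-k}$ of the cube. By (G1), the remaining $y$ have $\omega_o(y)\notin U$ throughout a neighbourhood of $t_0$.

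Suppose that two remaining states $y,y'$ agree outside $H$ and both violate (A.5) for this $i$, with ratios $\lambda,\lambda'$. Modulo $U$ we have $\omega_i(y)\equiv\omega_i(y')$ and $\omega_o(y)\equiv\omega_o(y')\not\equiv0$. Hence $\lambda=\lambda'$. The forms are closed, so exterior differentiation gives

$$d\lambda\wedge\omega_o(y)=d\lambda\wedge\omega_o(y')=0.$$

The analytic form $d\lambda$ is nonzero on a dense set, so $\omega_o(y)$ and $\omega_o(y')$ are parallel at $t_0$.

Now $\omega_o$ is injective on each coset of $\mathbb R^H$. The violating states in a coset thus lie on a line, and a line contains at most two vertices of a cube. In total, row $i$ excludes at most a fraction $3\cdot2^{-k}$ of the states. Since $3n2^{-k}<1$, the desired $y$ exists.

**Step 4: Counting radii.** Let $\eta_i=w_i\cdot y-w_i(t_0)\cdot y$ on $V'$. By (G1), those $\eta_i$ with $d\eta_i=0$ at $t_0$ vanish identically. The others fall into at most $n$ classes according to the line spanned by $d\eta_i$ at $t_0$. Again by (G1), the members of a class are analytic functions of any one of them. For the class $I$ containing $o$, property (A.5) gives $\eta_i=\lambda_i\eta_o$ with constants $\lambda_i\neq0$.

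For $u\in\{0,1\}^k$, let $z(u)=y+\sum_{a\le k}u_a1_a$, and let $\theta_i(u)$ be the value of $\ell_i(z(u))$ at $t_0$. On $V'$ we have

$$F(z(u))=\sum_i\psi_i\big(\theta_i(u)+\eta_i\big).\tag{A.6}$$

As a function of $u$, this lies in the pullback $\mathcal S'$ of $\mathcal S$, and

$$\dim\mathcal S'\le d+\sum_{j\le r}\binom kj\le d+8^r(9/8)^k\le d+2^{3r+k/4}.$$

Define

$$\Psi_u(s)=\sum_{i\in I}\big[\psi_i(\theta_i(u)+\lambda_is)-\psi_i(\theta_i(u))\big].$$

Take any vector $(c_u)$ orthogonal to $\mathcal S'$. Multiply (A.6) by $c_u$, sum over $u$, and subtract the value at $t_0$. Grouping the terms by class gives a relation as in Lemma A.2, whose component for $I$ is $\sum_uc_u\Psi_u$. These components span at most $n^2$ dimensions. All the $\Psi_u$ together therefore span a space of dimension at most

$$D=n^2+d+2^{3r+k/4}.$$

By Lemma A.1, the radius of convergence of $\Psi_u$ is $\min_{i\in I}R_i(\theta_i(u))/|\lambda_i|$. It is finite because $o\in I$. The minimum is attained by a row that is non-entire and non-constant, and hence active. Power series with distinct finite radii are linearly independent, so at most $D$ radii occur. It follows that $\{0,1\}^k$ is covered by at most $nD$ level sets of the functions $u\mapsto R_i(\theta_i(u))$ with $i$ active.

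On one such level set, (G2) shows that the differentials $d\ell_i(z(u))$ at $t_0$ are pairwise dependent. Their restrictions to $V$ thus lie on a line. By Step 2, the affine map $u\mapsto d\ell_i(z(u))|_V$ has rank at least $k/2$, so the preimage of a line has codimension at least $k/2-1$. By (F1) and (A.3),

$$1\le nD\,2^{1-k/2}\le2^{3r+1}n(n^2+d+1)\,2^{-k/4}<1.$$

This contradiction proves the claim of Step 1, and with it the theorem. ∎
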